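# Balancing Covariates That Arrive After Randomization in Seamless II/III Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many baseline covariates, such as central laboratory results, become known only after the patient has been assigned. The theory of covariate-adaptive randomization (CAR) treats their residual imbalance as noise that no design can remove. We show that it can be removed, by unbalancing the strata of later patients on purpose. In the framework of Yi and Xia (2025), we determine every limiting covariance that a randomization procedure can produce. The answer is all or nothing. If stratification does not reduce the variance of a contrast, no procedure changes it. If stratification reduces it at all, a procedure with no knowledge of the data distribution makes the prespecified estimator attain the efficiency bound for all covariates, early and late. We also give a rank condition that is necessary and sufficient for bounded imbalance of late covariates. For two arms and Gaussian covariates, an explicit formula gives the smallest mean squared imbalance within universal constants at every sample size, and with the exact constant in high dimension.

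## 1 Introduction

Seamless phase II/III trials select a treatment and confirm it under one protocol (Bauer and Kieser, 1999). Ma, Wang and Zhu (2022) brought CAR into their analysis. Yi and Xia (2025), hereafter YX, extended that analysis to misspecified generalized linear models. In their variance decomposition, the best a randomization procedure can do is to balance every stratum.

Existing work on covariates that are unavailable at assignment reaches a similar conclusion. Liu and Hu (2022) show that CAR balances an unobserved covariate only through its association with the strata, so that its imbalance remains of order $\sqrt n$. Wang and Ma (2021) study the effect of misclassified strata. Procedures that balance general features (Ma et al., 2024; Zhang, 2026) or reach efficiency by design (Li and Simchi-Levi, 2026; Zhang, Ma and Xin, 2026) use the current patient's covariates to make the assignment.

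However, the filtration in YX's Assumption 1 has an asymmetry. It shows the procedure only the stratum of the current patient, but all covariates and outcomes of earlier patients. This describes a trial that randomizes on a rapid local test and receives the central result afterwards. We call such a covariate *late*, and ask what a procedure can achieve with covariates that it sees only after the assignment.

Our contributions are threefold. First, we characterize the attainable covariances. YX's matrix $\Gamma_{\sf CAR,adj}$, evaluated under stratified blocks, turns out to determine which contrasts a design can control. As a by-product, their Theorem 2 needs a further hypothesis. Second, we construct procedures that reach the efficiency bound, or keep the imbalance of late covariates bounded, however weak the association with the strata. Third, we find the optimal finite-sample imbalance, which shows how many patients a weak association requires.

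The closest earlier work on the last two points is in online vector balancing. In a fair-division problem, Dang et al. (2026) sign vectors that are seen with additive noise and revealed afterwards, and prove a high-probability upper bound on the discrepancy. We allow general side information and give matching lower bounds. For perfectly observed Gaussian vectors, Bhat et al. (2020) use dynamic programming, and Fiedler et al. (2026) identify the optimal sup-norm discrepancy with a Brownian control problem. We use both ideas. Our rank condition resembles those for proxies of confounders (Miao, Geng and Tchetgen Tchetgen, 2018).

Section 2 describes the trial and the procedures, and Section 3 states the results. Section 4 treats common estimands, Section 5 gives an example, and Section 6 concludes. Proofs are in the Supplementary Material.

### 1.1 Notation

There are $m=K+1$ arms, labelled $0,\dots,K$, with basis vectors $e_k$. We put $\Omega=mI-\mathbf 1\mathbf 1^\top$. The symbol $\circ$ denotes the entrywise product and $A^+$ the Moore–Penrose inverse. The norm $\|\cdot\|$ is Euclidean for vectors and arrays of vectors, and spectral for matrices. For a random vector $w\in\mathbb R^m$, let
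$$\mathcal A(w)=\mathbb E[\operatorname{diag}(w)\,\Omega\operatorname{diag}(w)].$$

## 2 Seamless Phase II/III Trial with Late Covariates

### 2.1 An overview of the procedure

Patient $i$ has baseline covariates $X_i$, stratum $S_i=S(X_i)$ and potential outcomes $Y_i=(Y_i(0),\dots,Y_i(K))^\top$ with mean $\mu$. The effects are $\delta_k=g(\mu_k)-g(\mu_0)$, and $G=\partial\delta/\partial\mu$.

As in YX, Stage 1 gives Dunnett's $p$-value $P_1$ and selects an arm. Stage 2 compares that arm with control in new patients and gives $P_2$. The global null is rejected when $-2\log(P_1P_2)>\chi_4^2(1-\alpha)$. Randomization restarts in Stage 2, so we mostly study one stage of $n$ patients.

### 2.2 Covariate-adaptive randomization

A *procedure* chooses $T_i\in\{e_0,\dots,e_K\}$ from $S_i$, the history $(X_j,T_j,T_j^\top Y_j)_{j<i}$ and independent random numbers. It sees nothing else about patient $i$. Let $\mathcal G_i$ be generated by $(X_j,Y_j)$ and the random numbers for $j\le i$. Put
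$$Z_i=mT_i-\mathbf 1,\qquad D_n(s)=\sum_{i\le n}Z_i\,\mathbb I\{S_i=s\}.$$
A procedure is *root-$n$ balanced* if $D_n(s)=O_p(\sqrt n)$ for all $s$.

Let $\mathcal F_i$ be generated by the history through patient $i$ and by $S_{i+1}$. YX's Assumption 1 requires $D_n=\sum_{i\le n}M_i+d_n$, where $\mathbb E\|d_n\|^2=o(n)$ and the $M_i$ are bounded $\mathcal F_i$-martingale differences whose averaged conditional covariances converge in probability. Every such procedure is root-$n$ balanced.

### 2.3 Z-estimation and covariance matrices

The estimator $\hat\theta$ solves $\sum_{i,k}T_i^k\psi^k(Y_i(k),X_i;\theta)=0$. The first $m$ coordinates of $\psi^k$ are $\{h^k(X;\theta)-Y(k)\}e_k$, where $h=(h^0,\dots,h^K)^\top$ is the working model. We set $\hat\mu=n^{-1}\sum_ih(X_i;\hat\theta)$ and obtain $\hat\delta$ by substitution. The unadjusted arm means are a special case.

With $\theta^*$ as in Assumption 2 below, define
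$$r=Y-h(X;\theta^*),\quad L(s)=\mathbb E[r\mid S=s],\quad f(X)=\mathbb E[Y\mid X],\quad \ell(X)=\mathbb E[r\mid X]-L(S).$$
Thus $\ell$ is the prognostic signal that both the working model and the strata miss. Put $A=\mathcal A(L(S))$ and
$$\Gamma_{\sf conv}=\operatorname{Var}Y+\mathcal A(r),\qquad \Gamma_{\sf str}=\Gamma_{\sf conv}-A,\qquad \Gamma_{\sf eff}=\Gamma_{\sf str}-\mathcal A(\ell(X)).$$
The first two are YX's covariances under complete randomization (CR) and stratified permuted blocks (STRPB). So $A$ is their $\Gamma_{\sf CAR,adj}$ under STRPB. The third equals $\operatorname{Var}Y+\mathcal A(Y-f(X))$. It is the semiparametric bound when all of $X$ is used (Hahn, 1998; Rafi, 2023).

### 2.4 Two procedures

Fix $p\in(0,1)$. Given a score for each arm, the *biased coin* picks the arm with the smallest score with probability $p$, breaking ties at random. Otherwise it picks an arm uniformly. This is the device of Efron (1971) and Pocock and Simon (1975), and only our scores are new.

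**Learned coin (LC).** Define
$$H(s)=\pi_s\,\Omega\operatorname{diag}(L(s))\,G^\top(GAG^\top)^{+}G,\qquad \pi_s=\mathbb P(S=s).$$
Assign the first two patients uniformly. After patient $2^j$, $j\ge1$, group the data into arm–stratum cells and compute pilot estimates:

1. Estimate $\pi_s$ by its frequency, and each expectation by the correspondingly weighted average of cell means.
2. Estimate $\theta^*$ by minimizing the norm of the estimated mean estimating function, and $L_k(s)$ by the cell mean of the residuals.
3. Estimate $f^k$ in each cell by a partitioning regression estimate that is strongly $L^2$-consistent for all bounded responses (Györfi et al., 2002, Theorem 23.1).

Substitution gives $\hat H$ and $\hat\ell$, with undefined quantities set to zero. On the block $2^j<i\le2^{j+1}$, keep the ledger
$$\Lambda_i(s)=\sum_{2^j<i'\le i}\Big[Z_{i'}\mathbb I\{S_{i'}=s\}+\hat H(s)\{Z_{i'}\circ\hat\ell(X_{i'})\}\Big].$$
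Assign patient $i$ by the biased coin with scores $\Lambda_{i-1}(S_i)$, starting each block from zero. The second term converts each late result into a stratum imbalance that later patients must supply.

**Imputed minimization (IM).** This procedure uses no outcomes. For features $\varphi_i=\varphi(X_i)\in\mathbb R^q$, let $\Delta_n^k=\sum_{i\le n}Z_i^k\varphi_i$. Let $\hat\varphi_{i-1}(s)$ be the mean of the earlier features in stratum $s$, or zero if there are none. Assign patient $i$ by the biased coin with scores $\langle\Delta_{i-1}^k,\hat\varphi_{i-1}(S_i)\rangle$. When $\varphi_i$ arrives, update $\Delta$ with the true value.

## 3 Theoretical property

We begin with the assumptions and an expansion of $\hat\mu$. We then treat attainable covariances, efficiency and imbalance in turn.

**Assumption 1** (Data-generating process). The $(X_i,Y_i)$ are i.i.d. and bounded. There are finitely many strata, and $\pi_{\min}=\min_s\pi_s>0$.

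**Assumption 2** (Working model). The parameter set is compact and convex. Each $\psi^k$ is twice continuously differentiable in $\theta$, and it and these derivatives are bounded. The map $m^{-1}\sum_k\mathbb E\psi^k$ has a unique zero $\theta^*$, which is interior and has an invertible Jacobian. The estimating equation has a solution with probability tending to one, and $g$ is continuously differentiable near each $\mu_k$.

**Proposition 1** (Expansion of $\hat\mu$). *Under Assumptions 1 and 2, every root-$n$ balanced procedure satisfies*
$$n(\hat\mu-\mu)=\sum_{i\le n}\omega_i+\sum_sL(s)\circ D_n(s)+O_p(1),\tag{3.1}$$
*where $\omega_i=Y_i-\mu+Z_i\circ\{r_i-L(S_i)\}$ and $n^{-1/2}\sum_i\omega_i\to_dN(0,\Gamma_{\sf str})$.*

Stratification makes the second term negligible. Our procedures use it to cancel part of the first.

**Theorem 2** (Attainable covariances). *Let Assumptions 1 and 2 hold, with $\Gamma_{\sf str}$ positive definite. For a positive semidefinite $\Gamma$, the following are equivalent.*

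1. *Some root-$n$ balanced procedure gives $\sqrt n(\hat\mu-\mu)\to_dN(0,\Gamma)$.*
2. *Some procedure satisfying YX's Assumption 1 does so.*
3. *$a^\top\Gamma a=a^\top\Gamma_{\sf conv}a$ for every $a\in\ker A$.*

**Remark 1.** YX's Theorem 2 treats the two terms of (3.1) as uncorrelated, and so always gives $\Gamma\succeq\Gamma_{\sf str}$. The proof of their Lemma 5 sets this cross-covariance to zero, which does not follow from their Assumption 1. The three schemes they study use only strata and assignments, and our counterexamples do not concern them. When $A=0$, Theorem 2 agrees with the known invariance of calibrated estimators to the randomization scheme (Bannick et al., 2025).

The procedures in Theorem 2 may depend on the data distribution, which is why they can go below the efficiency bound. The next result uses no such knowledge. Let $\hat f_i$ be the pilot regression in force for patient $i$, and put
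$$\hat\omega_i=\hat f_i(X_i)-\hat\mu+mT_i\circ\{Y_i-\hat f_i(X_i)\},\qquad\hat\Gamma_{\sf eff}=n^{-1}\sum_i\hat\omega_i\hat\omega_i^\top .$$

**Theorem 3** (Efficiency by randomization). *Let Assumptions 1 and 2 hold, with $GAG^\top$ positive definite. Then LC is root-$n$ balanced,*
$$\sqrt n(\hat\delta-\delta)\to_dN(0,G\Gamma_{\sf eff}G^\top),\qquad\text{and}\qquad\hat\Gamma_{\sf eff}\to_p\Gamma_{\sf eff}.$$

**Corollary 4** (Special cases). *Let Assumptions 1 and 2 hold.*

1. *Fix a contrast $c^\top\delta$. If $c^\top GAG^\top c=0$, every root-$n$ balanced procedure gives its estimator the CR variance. Otherwise LC, run with $c^\top G$ in place of $G$, gives it the efficient variance.*
2. *Suppose the hypotheses of Theorem 3 hold, with $G\Gamma_{\sf eff}G^\top$ positive definite, for Stage 1 and for each possible Stage 2. Use LC and $\hat\Gamma_{\sf eff}$ in both stages. Then under $\delta=0$, the combined test rejects with probability tending to $\alpha$ as both stage sizes grow.*

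We turn to balance itself. Write
$$\bar\varphi(S)=\mathbb E[\varphi\mid S],\qquad C=\mathbb E[\varphi\varphi^\top],\qquad B=\mathbb E[\bar\varphi(S)\bar\varphi(S)^\top]\preceq C,$$
and assume that $C$ is positive definite.

**Theorem 5** (Bounded imbalance of late covariates). *Let Assumption 1 hold and let $\varphi$ be bounded.*

1. *If $Ba=0$, every procedure has $\sum_k\mathbb E(a^\top\Delta_n^k)^2=nmK\,a^\top Ca$.*
2. *If $B$ is positive definite, IM satisfies $\sup_n\mathbb E\exp(\lambda\|\Delta_n\|)<\infty$ for some $\lambda>0$.*

For a late categorical covariate $U$, take $\varphi$ to be its vector of indicators. All its levels can then be balanced to $O(1)$ exactly when the matrix $\{\mathbb P(U=u\mid S=s)\}_{s,u}$ has full column rank.

**Remark 2.** Theorems 3 and 5 remain true if late data arrive with a fixed lag of several patients. One uses the latest available ledger and estimates. That ledger is within a constant of the true one, so the drift bounds in the proofs gain an additive constant, which Lemma S1 permits.

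The last theorem measures the cost of a weak association. Take two arms, with signs $z_i=Z_i^1=\pm1$. The pairs $(S_i,\varphi_i)$ are i.i.d., but $S$ may now be any random element and $\varphi$ need only be square integrable. Suppose $B\ne0$, and let
$$\mathcal I_n=\inf\ \mathbb E\Big\|\sum_{i\le n}z_i\varphi_i\Big\|^2 ,$$
the infimum being over all procedures, which may depend on $n$ and the distribution. With $\Pi_t=(I+tB)^{-1}$ and $v(t)=\operatorname{tr}(C\Pi_t)$, define
$$\mathcal V_n(\kappa)=\min_{\nu\ge0}\Big\{n\nu+\frac1{4\kappa}\int_0^\infty\{v(t)-\nu\}_+^2\,dt\Big\},\qquad
\eta=\sup_{t\ge0}\frac{\|C^{1/2}B\Pi_t^2C^{1/2}\|}{\operatorname{tr}(CB\Pi_t^2)}\le1 .$$
The quantity $1/\eta$ is an effective dimension.

**Theorem 6** (Optimal imbalance).

1. *Let $\kappa\in(0,1]$ satisfy $(\mathbb E|a^\top\bar\varphi(S)|)^2\le\kappa\,a^\top Ba$ for all $a$, as $\kappa=1$ always does. Then*
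$$\mathcal I_n\ge(1-\kappa\|B\|/\operatorname{tr}C)^2\,\mathcal V_n(\kappa).$$
2. *If $(S,\varphi)$ is jointly centred Gaussian, then for every $n$,*
$$\Big(1-\frac{2\eta}\pi\Big)^2\le\frac{\mathcal I_n}{\mathcal V_n(2/\pi)}\le(1+\eta)^2+\max\Big(\frac2n,\,16\eta\Big).$$
*The ratio always lies in $[0.13,\,20]$, and it tends to one whenever $n\to\infty$ and $\eta\to0$.*
3. *Suppose that, for some $\sigma\ge1$ and $\kappa_0\in(0,1]$ and all $a$ and $x\ge0$,*
$$\mathbb P\{|a^\top\varphi|>x(a^\top Ca)^{1/2}\}\le2e^{-x^2/(2\sigma^2)},\qquad(\mathbb E|a^\top\bar\varphi(S)|)^2\ge\kappa_0\,a^\top Ba.$$
*Then $\mathcal I_n\le c\,\mathcal V_n(1)$, where $c$ depends only on $\sigma$ and $\kappa_0$.*

The case $B=C$ is ordinary CAR with arbitrarily weighted Gaussian features.

**Corollary 7** (Mahalanobis imbalance). *In the Gaussian case let $C=I_q$, and let $\rho_1\ge\dots\ge\rho_q>0$ be the canonical correlations between $\varphi$ and $S$. Then $\eta\le\rho_1^2/(q\rho_q^2)$, and*
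$$\lim_{n\to\infty}\mathcal V_n(2/\pi)=\frac\pi8\sum_{j,k=1}^q\frac{\log\rho_j^2-\log\rho_k^2}{\rho_j^2-\rho_k^2},$$
*where a term with $\rho_j=\rho_k$ is read as $\rho_j^{-2}$. If all $\rho_j$ equal $\rho$, then*
$$\mathcal V_n(2/\pi)=\frac{\pi q^2x^2}{8\rho^2},\qquad\text{where}\quad-\log(1-x)-x=\frac{4n\rho^2}{\pi q}.$$

With equal correlations, the CR imbalance $nq$ can therefore be reduced to $o(nq)$ exactly when $n\rho^2/q\to\infty$. Any design based on $S_1,\dots,S_n$ alone has imbalance at least $nq(1-\rho^2)$, even if it sees them all in advance.

## 4 Application to important estimands

The average treatment effect, log relative risk and log odds ratio all have $g'>0$. One condition therefore covers the three.

**Proposition 8.** *If $g'(\mu_k)>0$ and $\mathbb E[L_0(S)L_k(S)]>0$ for all $k$, then $GAG^\top$ is positive definite. For two arms, $GAG^\top=\mathbb E\{g'(\mu_0)L_0(S)+g'(\mu_1)L_1(S)\}^2$.*

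So Theorem 3 applies whenever the strata retain some prognostic value, after adjustment, that is positively correlated between control and each treatment.

## 5 Hypothetical trial example

Consider two arms and the unadjusted risk difference. A local test $S=\pm1$, with equal probabilities, is available at randomization. A central test $U=\pm1$ arrives later and agrees with it with probability $3/4$, so $\mathbb E[U\mid S]=S/2$. In both arms the response probability is $\tfrac12+\beta U+\gamma S$.

Run IM with $\varphi=(1,U)^\top$, for which $B=\operatorname{diag}(1,1/4)$. By Theorem 5, $\sum z_i$ and $\sum z_iU_i$ are bounded in $L^2$. Up to a term bounded in $L^2$, it follows that
$$\sum z_iS_i=-2\sum z_i(U_i-S_i/2).$$
The right side is a martingale with conditional variance 3 per step, so IM satisfies YX's Assumption 1.

Here $\sqrt n\,\hat\delta=2n^{-1/2}\sum z_i(T_i^\top Y_i-\tfrac12)+o_p(1)$. The limiting variances are:

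- $\sigma^2_{\sf eff}=1-4(\beta^2+\beta\gamma+\gamma^2)$ at the efficiency bound;
- $1-(\beta+2\gamma)^2$ under STRPB;
- $\sigma_{\sf eff}^2+12\gamma^2$ under IM, for which YX's formula gives $1+2(\beta+2\gamma)^2$.

**Table 1.** Limiting variances of $\sqrt n\,\hat\delta$. The last column is the limiting size under IM of a one-sided 5% test that uses YX's formula. Entries are computed from the formulas, not simulated.

| $(\beta,\gamma)$ | CR | STRPB | LC | Bound | IM | YX formula for IM | Size |
|---|---|---|---|---|---|---|---|
| $(0.3,\,0)$ | 1 | 0.91 | 0.64 | 0.64 | 0.64 | 1.18 | 1.3% |
| $(-0.2,\,0.2)$ | 1 | 0.96 | 0.84 | 0.84 | 1.32 | 1.08 | 6.8% |
| $(0.3,\,-0.15)$ | 1 | 1 | – | 0.73 | 1 | 1 | 5.0% |

In the first row, the local test matters only through the central one. Stratification removes 9% of the variance, while LC and IM remove 36%. The second row shows the price of IM: it unbalances $S$, which hurts when $S$ has its own effect. LC accounts for this and remains efficient. In the third row $A=0$, and no root-$n$ balanced procedure helps.

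## 6 Discussion

Covariates need not be known at assignment to be balanced. They must be revealed during the trial, and every direction to be balanced must be correlated with something known at assignment. Covariate adjustment can reach the same efficiency bound. Theorem 3 shows that a simple prespecified estimator can reach it through the randomization.

Several limits remain. Theorem 3 is pointwise in the distribution, and Corollary 7 suggests that its approximation is slow when the association is weak. The exact constant in Theorem 6 is proved for two arms and a known Gaussian distribution. Multi-arm constants, growing delays and changing patient populations are left open.

## References

Bannick, M., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika* 112.

Bauer, P. and Kieser, M. (1999). Combining different phases in the development of medical treatments within a single trial. *Stat. Med.* 18.

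Bhat, N., Farias, V., Moallemi, C. and Sinha, D. (2020). Near-optimal A-B testing. *Management Sci.* 66.

Dang, T., Halpern, D., Makur, A., Psomas, A., Singh, J. and Verma, P. (2026). Fair division under inaccurate preferences. arXiv:2602.24169.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Fiedler, C., Jackson, J., Lacker, D. and Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

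Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Liu, Y. and Hu, F. (2022). Balancing unobserved covariates with covariate-adaptive randomized experiments. *JASA* 117.

Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *JASA* 119.

Ma, W., Wang, M. and Zhu, H. (2022). Seamless phase II/III clinical trials with covariate adaptive randomization. *Statist. Sinica* 32.

Melfi, V. and Page, C. (2000). Estimation after adaptive allocation. *J. Statist. Plann. Inference* 87.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31.

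Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Wang, T. and Ma, W. (2021). The impact of misclassification on covariate-adaptive randomized clinical trials. *Biometrics* 77.

Yi, K. and Xia, L. (2025). Model-robust inference for seamless II/III trials with covariate adaptive randomization. arXiv:2512.09430.

Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

Zhang, S., Ma, W. and Xin, J. (2026). Two-stage randomization with a learned balancing score: efficiency and robust inference. arXiv:2611.36996.

---

# Supplementary Material

## S1 Proof of Theoretical Results

Write $O_i=(X_i,Y_i)$. We use repeatedly that, given $(\mathcal G_{i-1},S_i,T_i)$, the law of $O_i$ is that of $O$ given $S=S_i$. The constant $c$ may change from line to line.

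### S1.1 Proof of Proposition 1 and Theorem 2

#### Lemmas

**Lemma S1.** *Let $\Lambda_n$ be adapted, with $\Lambda_0=0$ and increments of norm at most $b$. Suppose that, for some $\gamma>0$,*
$$\mathbb E[\langle\Lambda_{n-1},\Lambda_n-\Lambda_{n-1}\rangle\mid\mathcal G_{n-1}]\le-\gamma\|\Lambda_{n-1}\|+c_0$$
*outside a $\mathcal G_{n-1}$-event of probability at most $c_1e^{-c_2n}$. Then $\sup_n\mathbb Ee^{\lambda\|\Lambda_n\|}\le c$, where $\lambda>0$ and $c$ depend only on these constants.*

**Lemma S2.** *Let $\Lambda_n(s)=D_n(s)+\sum_{i\le n}\xi_i(s)$, where $\xi_i(s)\perp\mathbf 1$ is determined by the history through patient $i$. Suppose $\|\xi_i\|\le b$ and $\|\mathbb E[\xi_i\mid\mathcal G_{i-1}]\|\le p\pi_{\min}/2$. Under the biased coin with scores $\Lambda_{i-1}(S_i)$, we have $\sup_n\mathbb E\|\Lambda_n\|^2\le c(b,p,\pi_{\min},m)$.*

**Lemma S3.** *Under a root-$n$ balanced procedure, every bounded $F$ satisfies*
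$$n^{-1}\sum_iF(T_i,O_i)=m^{-1}\sum_k\mathbb EF(e_k,O)+O_p(n^{-1/2}).$$
*If the $F(T_i,O_i)$ are $\mathcal G_i$-martingale differences, then their sum divided by $\sqrt n$ converges to a centred normal law with covariance $m^{-1}\sum_k\mathbb E[F(e_k,O)F(e_k,O)^\top]$.*

#### Main proof of Proposition 1

By Lemma S3, the averaged estimating function converges pointwise in $\theta$. The convergence is uniform because the functions are uniformly Lipschitz on a compact set. Hence $\hat\theta\to_p\theta^*$. A Taylor expansion, with Lemma S3 applied to $\psi^k$ and its derivative at $\theta^*$, gives $\hat\theta-\theta^*=O_p(n^{-1/2})$.

The first $m$ estimating equations say that $\sum_iT_i\circ\{Y_i-h(X_i;\hat\theta)\}=0$. Since $mT_i=Z_i+\mathbf 1$,
$$n\hat\mu=\sum_iY_i+\sum_iZ_i\circ\{Y_i-h(X_i;\hat\theta)\}.$$
Lemma S3 gives $\sum_iZ_i^k\,\partial_\theta h^k(X_i;\theta^*)=O_p(\sqrt n)$. Replacing $\hat\theta$ by $\theta^*$ therefore costs $O_p(1)$, which proves (3.1).

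Put $\chi(s)=\mathbb E[Y\mid S=s]-\mu$. Then $\mathbb E[\omega_i\mid\mathcal G_{i-1},S_i,T_i]=\chi(S_i)$, so the $\omega_i$ are $\mathcal G_i$-martingale differences. Averaged over the arms, $Z$ has mean zero and second moment $\Omega$. Lemma S3 thus gives the covariance $\operatorname{Var}Y+\mathcal A(r-L(S))=\Gamma_{\sf str}$. ∎

#### Main proof of Theorem 2

Statement 2 implies statement 1.

*Statement 1 implies statement 3.* The kernel of $\Omega$ is spanned by $\mathbf 1$. So $a\in\ker A$ exactly when $a\circ L(s)$ is a multiple of $\mathbf 1$ for every $s$. Since $D_n(s)\perp\mathbf 1$, the second term of (3.1) is then orthogonal to $a$. Hence $a^\top\Gamma a=a^\top\Gamma_{\sf str}a=a^\top\Gamma_{\sf conv}a$.

*Statement 3 implies statement 2.* The map $\Gamma^{1/2}a\mapsto\Gamma_{\sf str}^{1/2}a$, for $a\in\ker A$, is a well-defined linear isometry. Extend it to an orthogonal matrix $U$, and define $Q$ by $Q^\top=\Gamma_{\sf str}^{-1/2}U\Gamma^{1/2}$. Then $Q\Gamma_{\sf str}Q^\top=\Gamma$, and $Q^\top a=a$ on $\ker A$. The latter gives $AA^+(Q-I)=Q-I$. Put
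$$H_0(s)=\pi_s\,\Omega\operatorname{diag}(L(s))A^+(Q-I),\qquad\text{so that}\quad\sum_s\operatorname{diag}(L(s))H_0(s)=Q-I .$$

The vector $\omega_i$ is observable when the distribution is known, because
$$\omega_i=h(X_i;\theta^*)-\mu+mT_i\circ r_i-Z_i\circ L(S_i).$$
Apply Lemma S2 with $\xi_i(s)=-H_0(s)\omega_i$. It gives
$$D_n(s)=H_0(s)\sum_{i\le n}\omega_i+\Lambda_n(s),\qquad\sup_n\mathbb E\|\Lambda_n\|^2<\infty .$$
The procedure is therefore root-$n$ balanced, and (3.1) becomes $n(\hat\mu-\mu)=Q\sum_i\omega_i+O_p(1)$. The limit is $N(0,\Gamma)$.

It remains to check YX's assumption. The vectors $\omega_i'=\omega_i-\chi(S_i)+\chi(S_{i+1})$ are bounded $\mathcal F_i$-martingale differences, and $\sum_{i\le n}(\omega_i'-\omega_i)$ is bounded. The average of $\omega_i'\omega_i'^\top$ converges in probability: Lemma S3 handles the square of $\omega_i-\chi(S_i)$, the law of large numbers handles that of $\chi(S_{i+1})$, and the cross terms are bounded martingale differences. The averaged conditional covariance has the same limit. Take $M_i(s)=H_0(s)\omega_i'$. ∎

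#### Proof of lemmas

*Proof of Lemma S1.* This is the drift argument of Hajek (1982). For $x\ne0$ and $\|d\|\le b$,
$$\|x+d\|\le\|x\|+\frac{\langle x,d\rangle+b^2/2}{\|x\|}.$$
Let $R=(b^2+2c_0)/\gamma$. Off the exceptional event, the norm has drift at most $-\gamma/2$ whenever it exceeds $R$. Take $\lambda=\min\{1/b,\ \gamma/(4b^2),\ c_2/b\}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\|\Lambda_n\|\le bn$ on the exceptional event, we obtain
$$\mathbb Ee^{\lambda\|\Lambda_n\|}\le(1-\lambda\gamma/4)\,\mathbb Ee^{\lambda\|\Lambda_{n-1}\|}+e^{\lambda(R+b)}+c_1 .$$
Iterating proves the claim. ∎

*Proof of Lemma S2.* Every $x\perp\mathbf 1$ satisfies
$$m\min_kx_k\le-\|x\|.\tag{S1.1}$$
Indeed, its positive entries sum to at most $K|\min_kx_k|$, so $\|x\|^2\le(K^2+K)(\min_kx_k)^2$. Also $\langle x,me_k-\mathbf 1\rangle=mx_k$, which averages to zero under a uniform choice of arm. The drift in Lemma S1 is therefore at most
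$$pm\sum_s\pi_s\min_k\Lambda^k(s)+\tfrac12p\pi_{\min}\|\Lambda\|\le-\tfrac12p\pi_{\min}\|\Lambda\|.\qquad∎$$

*Proof of Lemma S3.* Let $\bar F(e_k,s)=\mathbb E[F(e_k,O)\mid S=s]$. The terms $F(T_i,O_i)-\bar F(T_i,S_i)$ are bounded martingale differences, so their sum is $O_p(\sqrt n)$. Cell $(k,s)$ contains $n\pi_s/m+O_p(\sqrt n)$ patients. This proves the first claim. Applied to $FF^\top$, it gives convergence of the quadratic variation, and the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives the second. ∎

### S1.2 Proof of Theorem 3, Corollary 4 and Proposition 8

#### Main proof of Theorem 3

*Step 1: pilot estimates.* Each arm always has probability at least $(1-p)/m$, so every cell is visited infinitely often. Whether patient $i$ enters cell $(k,s)$ is decided by the past, $S_i$ and independent randomness. By optional skipping (Melfi and Page, 2000), the successive observations in that cell are i.i.d. with the law of $(X,Y(k))$ given $S=s$.

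The strong law holds uniformly in $\theta$ in each cell, and the partitioning estimates are strongly consistent. As $GAG^\top$ is invertible, it follows that almost surely
$$\hat H\to H,\qquad\|\hat f-f\|_{L^2}\to0,\qquad\|\hat\ell-\ell\|_{L^2}\to0 .$$
Both $\hat f$ and $\hat\ell$ are bounded by a deterministic constant.

*Step 2: one block.* Fix a small $\epsilon>0$. Call block $j$ *good* if its estimates satisfy $\max_s\|\hat H(s)-H(s)\|\le\epsilon$ and $\|\hat\ell-\ell\|_{L^2}\le\epsilon$. This event is $\mathcal G_{2^j}$-measurable. Condition on $\mathcal G_{2^j}$ in a good block, and write $\|\cdot\|_2$ for the conditional $L^2$ norm. Define
$$\xi_i(s)=H(s)\{Z_i\circ\ell(X_i)\},\qquad\hat\xi_i(s)=\hat H(s)\{Z_i\circ\hat\ell(X_i)\}.$$
Since $\mathbb E[\ell(X)\mid S]=0$, the function $\bar\ell(s)=\mathbb E[\hat\ell(X)\mid S=s]$ has norm at most $c\epsilon$. Given $(\mathcal G_{i-1},S_i,T_i)$, the mean of $\xi_i$ is zero and that of $\hat\xi_i(s)$ is $\hat H(s)\{Z_i\circ\bar\ell(S_i)\}$. For small $\epsilon$, Lemma S2 therefore gives $\|\Lambda\|_2\le c$ throughout the block.

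Consider the first $N$ patients of the block. Let $D$ be their stratum imbalance, and put
$$R=D+\sum_i\xi_i=\Lambda-\sum_i(\hat\xi_i-\xi_i).$$
The conditional means just computed sum to $\hat H(s)\sum_{s'}D(s')\circ\bar\ell(s')$, whose norm is at most $c\epsilon\|D\|$. The rest of $\sum_i(\hat\xi_i-\xi_i)$ is a martingale with $L^2$ norm at most $c\epsilon\sqrt N$. Hence
$$\|R\|_2\le c+c\epsilon\sqrt N+c\epsilon\|D\|_2,\qquad\|D\|_2\le\|R\|_2+c\sqrt N .$$
For small $\epsilon$, these give $\|R\|_2\le c(1+\epsilon\sqrt N)$, with $c$ independent of $\epsilon$.

*Step 3: all blocks.* The good blocks up to time $n$ contribute at most $c(\log n+\epsilon\sqrt n)$ in $L^1$ to $D_n+\sum_{i\le n}\xi_i$. Almost surely only finitely many blocks are not good, so these contribute $O_p(1)$. Since $\epsilon$ is arbitrary,
$$D_n(s)=-H(s)\sum_{i\le n}Z_i\circ\ell(X_i)+o_p(\sqrt n).$$
In particular, LC is root-$n$ balanced. Now $G\sum_s\operatorname{diag}(L(s))H(s)=G$, so (3.1) yields
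$$nG(\hat\mu-\mu)=G\sum_i\omega_i^*+o_p(\sqrt n),$$
where
$$\omega_i^*=\omega_i-Z_i\circ\ell(X_i)=Y_i-\mu+Z_i\circ\{Y_i-f(X_i)\}.$$
Lemma S3 and the delta method give the limit law.

Finally, $\omega_i^*=f(X_i)-\mu+mT_i\circ\{Y_i-f(X_i)\}$, and $\mathbb E\|\hat f_i(X_i)-f(X_i)\|^2\to0$ by bounded convergence. Hence $n^{-1}\sum_i\|\hat\omega_i-\omega_i^*\|^2\to_p0$, and Lemma S3 gives $\hat\Gamma_{\sf eff}\to_p\Gamma_{\sf eff}$. ∎

#### Proof of Corollary 4

If $G^\top c\in\ker A$, the second term of (3.1) vanishes in that direction, and Proposition 1 gives the CR variance. Otherwise the proof of Theorem 3 applies verbatim to $c^\top G$.

For the second claim, Theorem 3 and continuity of the Gaussian maximum's distribution function make $P_1$ asymptotically uniform. Given Stage 1, Stage 2 is a fresh trial of one of finitely many arms. So $P_2$ is conditionally asymptotically uniform, and $-2\log(P_1P_2)\to_d\chi^2_4$. ∎

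#### Proof of Proposition 8

Let $a=G^\top c$ with $c\ne0$. Then $a\ne0$ and $\sum_ka_k/g'(\mu_k)=0$. If $Aa=0$, then $a_kL_k$ is the same function $F$ for all $k$. No $L_k$ vanishes identically, so $F\ne0$. Thus $a_0a_k\mathbb E[L_0L_k]=\mathbb EF^2>0$. All the $a_k$ then have the same sign, a contradiction. The two-arm formula follows by expanding $A$. ∎

### S1.3 Proof of Theorem 5

If $Ba=0$, then $\mathbb E[a^\top\varphi\mid S]=0$. Each $a^\top\Delta_n^k$ is then a martingale. Since $\|Z_i\|^2=mK$, the first claim follows.

For the second, fix $\epsilon>0$. By Hoeffding's inequality, $\max_s\|\hat\varphi_{i-1}(s)-\bar\varphi(s)\|\le\epsilon$ outside an event of probability at most $c_1e^{-c_2i}$. Off that event, the preferred arm minimizes $\langle\Delta^k,\bar\varphi(s)\rangle$ up to $2\epsilon\|\Delta\|$.

Put $u_s^2=\sum_k\langle\Delta^k,\bar\varphi(s)\rangle^2$. Since $\sum_k\Delta^k=0$, inequality (S1.1) bounds the drift in Lemma S1 by $-p\sum_s\pi_su_s+2pm\epsilon\|\Delta\|$. Moreover,
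$$\sum_s\pi_su_s\ge\Big(\pi_{\min}\sum_s\pi_su_s^2\Big)^{1/2}\ge\{\pi_{\min}\lambda_{\min}(B)\}^{1/2}\|\Delta\| .$$
Lemma S1 applies once $\epsilon$ is small. ∎

### S1.4 Proof of Theorem 6 and Corollary 7

The letters $r,s,w,y,\beta,\delta$ are local to this subsection, and $\Delta_i=\sum_{j\le i}z_j\varphi_j$. We allow real $n>0$ in $\mathcal V_n$.

#### Lemmas

**Lemma S4.** *There is a unique $t_n>0$ with $\int_0^{t_n}\{v(t)-v(t_n)\}\,dt=2\kappa n$. It increases continuously from $0$ to $\infty$ with $n$, and*
$$\mathcal V_n(\kappa)=\frac1{4\kappa}\int_0^{t_n}\{v(t)^2-v(t_n)^2\}\,dt.\tag{S1.2}$$
*Moreover $\|B\|/\operatorname{tr}C\le\eta$. If $\kappa\le1$, then $\operatorname{tr}C\le\max(2/n,16\eta)\,\mathcal V_n(\kappa)$.*

**Lemma S5.** *Let $\mathcal E=\{\sqrt\kappa B^{1/2}w:\|w\|\le1\}$ and $\zeta\sim N(0,C)$. Define*
$$J_0(x)=\|x\|^2,\qquad J_r(x)=\min_{u\in\mathcal E}\mathbb EJ_{r-1}(x+u+\zeta).$$
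*Each $J_r$ is convex, and $J_n(0)\le(1+\eta)^2\mathcal V_n(\kappa)+\operatorname{tr}C$.*

**Lemma S6.** *Let $(S,\varphi)$ be centred Gaussian and $\kappa=2/\pi$. For each $u\in\mathcal E$ there is a randomized sign $z$, based on $S$, such that $\mathbb EF(z\varphi)\le\mathbb EF(u+\zeta)$ for all convex $F$.*

#### Main proof of Theorem 6

*Part 1.* We use a time-varying quadratic potential, as in linear-quadratic control. Let $\lambda=1-\kappa\|B\|/\operatorname{tr}C$, which we may assume positive. Put $\bar t=t_{n/\lambda}$ and
$$r(t)=\frac\lambda{2\kappa}\int_0^t\{v(s)-v(\bar t)\}\,ds,\qquad0\le t\le\bar t .$$
This function increases from $0$ to $n$. Define $s_i$ by $r(s_i)=n-i$, so that $s_n=0$. Put $\delta_i=s_{i-1}-s_i$ and $\beta_i=\|B\|/(1+s_i\|B\|)$.

Let $x=\Delta_{i-1}$ and $y^2=x^\top B\Pi_{s_i}^2x$. For every procedure,
$$\mathbb E[\Delta_i^\top\Pi_{s_i}\Delta_i\mid\mathcal G_{i-1}]\ge x^\top\Pi_{s_i}x-2\sqrt\kappa\,y+v(s_i).$$
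Comparing eigenvalues gives $\Pi_{s_i}-\Pi_{s_{i-1}}\succeq B\Pi_{s_i}^2/(\delta_i^{-1}+\beta_i)$. The conditional mean increment of $\Delta_i^\top\Pi_{s_i}\Delta_i$ is therefore at least
$$\frac{y^2}{\delta_i^{-1}+\beta_i}-2\sqrt\kappa\,y+v(s_i)\ \ge\ v(s_i)-\kappa\beta_i-\frac\kappa{\delta_i}\ \ge\ \lambda v(s_i)-\frac\kappa{\delta_i}.$$
The last step uses $v(t)\ge\operatorname{tr}C/(1+t\|B\|)$.

On $[s_i,s_{i-1}]$ we have $\int r'=1$. Hence $v(s_i)\ge\int vr'$, because $v$ decreases, and $\delta_i^{-1}\le\int r'^2$, by Cauchy–Schwarz. Summing over $i$ and using (S1.2),
$$\mathbb E\|\Delta_n\|^2\ge\int_0^{\bar t}(\lambda vr'-\kappa r'^2)\,dt=\lambda^2\mathcal V_{n/\lambda}(\kappa)\ge\lambda^2\mathcal V_n(\kappa).$$

*Part 2.* For Gaussian variables, part 1 holds with $\kappa=2/\pi$. Together with Lemma S4, this gives the lower bound.

For the upper bound, at step $i$ choose the minimizing $u$ in the definition of $J_{n-i+1}(\Delta_{i-1})$, and use the sign from Lemma S6. Convexity gives
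$$\mathbb E[J_{n-i}(\Delta_i)\mid\mathcal G_{i-1}]\le J_{n-i+1}(\Delta_{i-1}).$$
Hence $\mathcal I_n\le J_n(0)$. To avoid questions of measurability, one may choose $u$ from a countable dense subset of $\mathcal E$, at arbitrarily small cost. Lemmas S4 and S5 complete the proof.

*Part 3.* The attainable means $\mathbb E[z\varphi]$ form a compact convex set with support function $\mathbb E|a^\top\bar\varphi(S)|$. This set contains $\mathcal E$ for $\kappa=\kappa_0$. For any sign $z$, we have $|a^\top z\varphi|=|a^\top\varphi|$. So $C^{-1/2}(z\varphi-\mathbb E[z\varphi])$ is subgaussian at a scale that is a universal multiple of $\sigma$.

Theorem 1.1 of van Handel (2025) states that a centred vector whose unit projections have tails at most $2e^{-x^2/2}$ is dominated in convex order by a universal multiple of a standard Gaussian vector. Thus the conclusion of Lemma S6 holds with $C$ replaced by $c\sigma^2C$, for a universal $c\ge1$. This replacement leaves $\eta$ unchanged and multiplies $\mathcal V_n$ by at most $c^2\sigma^4$. Also $\mathcal V_n(\kappa_0)\le\mathcal V_n(1)/\kappa_0$. The argument of part 2 now applies. ∎

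#### Proof of lemmas

*Proof of Lemma S4.* Since $C\succeq B$,
$$-v'(t)=\operatorname{tr}(CB\Pi_t^2)\ge\frac{\|B\|^2}{(1+t\|B\|)^2}.$$
Therefore $\int_0^t\{v(s)-v(t)\}\,ds=\int_0^ts|v'(s)|\,ds$ increases strictly to infinity. The convex objective defining $\mathcal V_n$ is stationary at $\nu=v(t_n)$, and substitution gives (S1.2).

Next, $\|C^{1/2}BC^{1/2}\|=\|B^{1/2}CB^{1/2}\|\ge\|B\|^2$ and $\operatorname{tr}(CB)\le\|B\|\operatorname{tr}C$. Taking $t=0$ in the definition of $\eta$ gives $\eta\ge\|B\|/\operatorname{tr}C$.

For $v(t)=a/(1+bt)$, direct integration in (S1.2) gives
$$\mathcal V_n(\kappa)=\frac{a^2x^2}{4\kappa b},\qquad-\log(1-x)-x=\frac{2\kappa nb}a.\tag{S1.3}$$
Since $-\log(1-x)-x\le x^2$ for $x\le1/2$, we have $x^2\ge\min(2\kappa nb/a,\,1/4)$. Now $\mathcal V_n$ is monotone in $v$, and $v(t)\ge a/(1+bt)$ with $a=\operatorname{tr}C$ and $b=\|B\|$. Hence $\mathcal V_n(\kappa)\ge\operatorname{tr}C\cdot\min\{n/2,\,1/(16\eta)\}$. ∎

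*Proof of Lemma S5.* Convexity is preserved by expectation and by partial minimization over a convex set. The case $n=1$ is immediate, so let $N=n-1\ge1$.

*Step 1: reduction to continuous time.* Let $\mathsf W$ be a standard Brownian motion. Suppose $d\mathsf X_s=u_s\,ds+C^{1/2}d\mathsf W_s$, with $\mathsf X_0=0$ and adapted $u_s\in\mathcal E$. In the discrete problem, use drift zero at the first step and drift $\int_{i-1}^iu_s\,ds\in\mathcal E$ at step $i+1$. Let the noise at step $i$ be $C^{1/2}(\mathsf W_i-\mathsf W_{i-1})$.

This control is predictable, and its final state is $\mathsf X_N$ plus an independent copy of $\zeta$. Along any predictable control, $J_{n-i}$ evaluated at the state is a submartingale. Therefore
$$J_n(0)\le\mathbb E\|\mathsf X_N\|^2+\operatorname{tr}C .$$

*Step 2: a potential.* Put $\tilde\kappa=\kappa/(1+\eta)^2$ and $R(t)=(2\tilde\kappa)^{-1}\int_0^tv$. Fix $\epsilon>0$. For $x\in\mathbb R^q$ and $r,t>0$, define
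$$\Psi(x,r,t)=x^\top\Pi_tx+\frac\epsilon{1+t}+\tilde\kappa\int_0^tR'(s)^2\,ds-\frac{\tilde\kappa\{r-R(t)\}^2}t,$$
$$y=\Big\{x^\top B\Pi_t^2x+\frac\epsilon{(1+t)^2}\Big\}^{1/2},\qquad w=R'(t)+\frac{r-R(t)}t .$$
Then $\partial_t\Psi=\tilde\kappa w^2-y^2$, and
$$\partial_t(t^2y^2)=2t\Big\{x^\top B\Pi_t^3x+\frac\epsilon{(1+t)^3}\Big\}>0,\qquad\partial_t(tw)=tR''(t)<0 .$$
As $t$ runs over $(0,\infty)$, the product $ty$ increases from $0$, while $tw$ decreases from $r$ to $-\infty$. So $y=\sqrt{\tilde\kappa}\,w$ has a unique root $\tau=\tau(x,r)$. It is smooth by the implicit function theorem.

At the root $w>0$, which means that $\tau<t_r$, where $t_r$ is taken with $\tilde\kappa$ in Lemma S4. Hence $\tau\to0$ uniformly in $x$ as $r\to0$.

Set $F(x,r)=\Psi(x,r,\tau(x,r))$, and evaluate all quantities at $t=\tau$. Since $R'$ is positive and decreasing, $\int_0^\tau R'^2\ge\tau R'(\tau)^2$. The last term of $\Psi$ equals $-\tilde\kappa\tau(w-R')^2$, and $(w-R')^2\le w^2+R'^2$. Therefore
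$$F\ge x^\top\Pi_\tau x+\frac\epsilon{1+\tau}-\tau y^2\ge\|\Pi_\tau x\|^2.\tag{S1.4}$$

*Step 3: derivatives.* Because $\partial_t\Psi=0$ at $\tau$,
$$\nabla F=2\Pi_\tau x,\qquad\partial_rF=-2\tilde\kappa(w-R')=v(\tau)-2\sqrt{\tilde\kappa}\,y .$$
Differentiating $\tau^2y^2=\tilde\kappa(\tau w)^2$ in $x$ gives $\nabla\tau=-\tau B\Pi_\tau^2x/d$, where
$$d=x^\top B\Pi_\tau^3x+\frac\epsilon{(1+\tau)^3}-\tilde\kappa\tau wR''(\tau)\ \ge\ \frac{\tau y\,|v'(\tau)|}{2\sqrt{\tilde\kappa}} .$$
By the definition of $\eta$,
$$\|C^{1/2}B\Pi_\tau^2x\|^2\le\|C^{1/2}B^{1/2}\Pi_\tau\|^2\,\|B^{1/2}\Pi_\tau x\|^2\le\eta\,|v'(\tau)|\,y^2 .$$
Consequently
$$\tfrac12\operatorname{tr}(C\nabla^2F)=v(\tau)+\frac{\tau\|C^{1/2}B\Pi_\tau^2x\|^2}d\le v(\tau)+2\eta\sqrt{\tilde\kappa}\,y .$$

Take the feedback $u(x,r)=-\sqrt\kappa\,B\Pi_\tau x/y$. It is smooth and lies in $\mathcal E$. Since $y\ge\sqrt\epsilon/(1+\tau)$, it satisfies $\langle\nabla F,u\rangle\le-2\sqrt\kappa\,(y-\sqrt\epsilon)$. Adding the three terms and using $(1+\eta)\sqrt{\tilde\kappa}=\sqrt\kappa$, we obtain
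$$-\partial_rF+\langle\nabla F,u\rangle+\tfrac12\operatorname{tr}(C\nabla^2F)\le2\sqrt{\kappa\epsilon}.$$

*Step 4: verification.* The drift $u(\mathsf X_s,N-s)$ is bounded and locally Lipschitz for $s<N$. The equation therefore has a strong solution, continuous on $[0,N]$. By Itô's formula, $F(\mathsf X_s,N-s)-2s\sqrt{\kappa\epsilon}$ is a local supermartingale on $[0,N)$. It is bounded below, so it is a supermartingale. By (S1.4), the fact that $\tau\to0$, and Fatou's lemma,
$$\mathbb E\|\mathsf X_N\|^2\le F(0,N)+2N\sqrt{\kappa\epsilon}.$$

At $x=0$ we have $0<\sqrt{\tilde\kappa}\,\tau w=\tau y\le\sqrt\epsilon$. As $\epsilon\to0$, it follows that $\tau(0,N)\to t_N$ and $w\to0$. Then $F(0,N)\to\mathcal V_N(\tilde\kappa)$ by (S1.2). Finally, the definition of $\mathcal V_n$ gives $\mathcal V_N(\tilde\kappa)\le(1+\eta)^2\mathcal V_n(\kappa)$. ∎

*Proof of Lemma S6.* We may take $S$ standard Gaussian and $\bar\varphi(S)=MS$, with $MM^\top=B$. Write $u=\sqrt{2/\pi}\,Mw$ with $\|w\|\le1$. Let $\xi=w^\top S+(1-\|w\|^2)^{1/2}\xi'$, where $\xi'$ is an independent standard normal variable, and take $z=\operatorname{sign}\xi$.

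Then $\varphi=\xi Mw+\varphi^\perp$, where $\varphi^\perp$ is centred Gaussian and independent of $\xi$. So $z\varphi-u$ has the law of $(|\xi|-\mathbb E|\xi|)Mw+\varphi^\perp$. It suffices to show that $|\xi|-\mathbb E|\xi|$ is dominated by $\xi$ in convex order.

The increasing map $k(x)=\Phi^{-1}\{(1+\Phi(x))/2\}$ carries $\xi$ to the law of $|\xi|$. The function $I=\Phi'\circ\Phi^{-1}$ is concave and symmetric about $1/2$, with $I(0)=0$. With $a=1-\Phi(x)$, it follows that $k'(x)=I(a)/\{2I(a/2)\}\le1$.

Hence $\tilde\xi=k(\xi)-\mathbb Ek(\xi)$ and $\xi-\tilde\xi$ are both nondecreasing functions of $\xi$ with mean zero. For convex $F$, Chebyshev's association inequality gives
$$\mathbb EF(\xi)-\mathbb EF(\tilde\xi)\ge\mathbb E[F'(\tilde\xi)(\xi-\tilde\xi)]\ge0 .$$
We apply this first to Lipschitz convex $F$, and then pass to monotone limits. ∎

#### Proof of Corollary 7

The eigenvalues of $B$ are $\rho_j^2$, so $v(t)=\sum_j(1+t\rho_j^2)^{-1}$. The ratio of any two of the numbers $\rho_j^2/(1+t\rho_j^2)^2$ is at least $\rho_q^2/\rho_1^2$, which gives the bound on $\eta$.

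As $n\to\infty$, (S1.2) tends to $(\pi/8)\int_0^\infty v^2$. The stated limit follows from
$$\int_0^\infty\frac{dt}{(1+at)(1+bt)}=\frac{\log a-\log b}{a-b}.$$
The last claim is (S1.3) with $a=q$ and $b=\rho^2$. ∎
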